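# Learning an Object at an Unknown Position from Positive Examples

Claude

*Autonomous unpublished manuscript*

*Abstract*—**An object that always occupies the same pixels can be learned from polynomially many positive examples. We ask how many are needed when the object, an arbitrary set of pixels, may appear anywhere. For $n\times n$ binary pictures with cyclic translations, and for fixed accuracy and confidence, the answer is $2^{(\gamma(n)+o(1))n^2}$. Here $\gamma(n)=1/3+1/(3p)$, where $p$ is the least prime divisor of $n$ congruent to 2 modulo 3, and $\gamma(n)=1/3$ if there is no such prime. Even resolutions, with exponent $1/2$, are the worst case among all families of $2^{o(n^2)}$ pixel permutations. If the object may not wrap around the frame, the exponent is between $1/6$ and $1/5$. We also determine which groups of affine maps of the cyclic grid, and which primitive permutation groups, leave objects learnable.**

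*Index Terms*—**Learnability, positive examples, sum-free sets, template matching, translation invariance.**

## I. Introduction

To recognize an object in a picture one usually has to find it first. In his study of visual concepts, Shvaytser [15] models an object as a set of pixels, and says that a picture contains the object when all of these pixels are black. The learner sees only pictures that contain the object. It must produce a rule that accepts most such pictures and never accepts a picture without the object. He shows that this can be done efficiently, even when any one of a fixed number of objects may be present. All of his objects, however, have prescribed positions.

In this paper we ask what the prescribed position is worth:

> How many positive examples are needed to learn a single object that may appear anywhere in the picture?

There are $2^{n^2}$ binary pictures of size $n\times n$, so at fixed accuracy and confidence $O(2^{n^2})$ examples suffice by memorization. If counterexamples are also available, $O(n^2)$ examples suffice [3]. The nonlearnability lemma of [15], [16] does not locate the answer in this range, because it applies to classes that are closed under all permutations of the pixels.

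We first join the opposite edges of the picture, as in the toroidal retina of [12]. The answer then depends on the prime factors of the resolution. Let

$$\gamma(n)=\begin{cases}\dfrac13+\dfrac1{3p}&\text{if $p$ is the least prime with $p\mid n$ and $p\equiv2 \pmod 3$,}\\[2mm] \dfrac13&\text{if there is no such prime.}\end{cases}$$

We prove that $2^{(\gamma(n)+o(1))n^2}$ examples are necessary and sufficient. Thus the exponent is $1/2$ when $n$ is a power of 2, $2/5$ when $n$ is a power of 5, and $1/3$ when $n$ is a power of 3 or of 7. Here, and in all our exponential upper bounds, we count examples and do not restrict the running time.

Three further results place this one in context.

1) No family of $2^{o(n^2)}$ pixel permutations requires more than $2^{(1/2+o(1))n^2}$ examples. Translations at an even resolution are therefore as hard as any such family of motions.

2) If the object must stay inside the frame, the exponent lies between $1/6$ and $1/5$.

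3) Under groups of affine maps of the cyclic grid, objects are learnable if and only if the groups have bounded order. Under primitive permutation groups, they are learnable if and only if the groups contain the alternating group, apart from finitely many resolutions.

The closest earlier work on these concepts is that of Jerrum [9], on the translation-closed monomials proposed by Maragos and Valiant. He shows that they cannot be learned in polynomial time by hypotheses of the same form unless RP = NP. Our lower bounds are unconditional, allow any hypotheses, and concern the number of positive examples. That this number is governed by a combinatorial parameter is known from [13], [16], [10]; see [8] for a recent account. We have found no earlier estimate of the parameter for translated objects.

The constant $\gamma(n)$ is familiar in additive combinatorics. Up to $O(1/n)$, it is the density of the largest sum-free subset of $\mathbb Z_n^2$ [4], [6]. Our main upper bound uses the strategy by which sum-free sets were counted in [6], and combines it with the removal lemma as was done in [2]. The step particular to our problem is a bound on the number of templates in terms of the number of translations that are hard to rule out.

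Section II gives the definitions and the known results that we use. Section III describes learnable cases and a general upper bound. Translations are treated in Section IV, and other groups in Section V.

## II. Preliminary Definitions

Let $\Omega$ be the set of $N=n^2$ pixels. A picture or a template is identified with its set of black pixels. We write $\log$ for the logarithm to base 2.

For a set $\Pi$ of permutations of $\Omega$ and a template $\lambda\subseteq\Omega$, let

$$h(\lambda)=\{P\subseteq\Omega:\ \pi\lambda\subseteq P\text{ for some }\pi\in\Pi\}.$$

The class $C(\Pi)$ consists of the concepts $h(\lambda)$ for all templates. In the *cyclic model*, $\Omega=\mathbb Z_n^2$ and $\Pi$ is the group of translations. In the *framed model*, $\Omega=\{0,\dots,n-1\}^2$, and $P\in h(\lambda)$ means that $\lambda+u\subseteq P$ for some $u\in\mathbb Z^2$.

*Definition 1:* An algorithm *learns* a class from $M$ positive examples, with parameters $\epsilon,\delta$, if the following holds for every concept $c$ in the class and every distribution $D$ on $c$. Given $M$ independent examples from $D$, with probability at least $1-\delta$ it outputs a rule that accepts only members of $c$ and rejects a set of $D$-probability less than $\epsilon$. A family of classes is *learnable* if $M$, the running time, and the time to evaluate the rule are polynomial in $n,1/\epsilon,1/\delta$.

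*Definition 2:* The pairs $(\lambda_1,P_1),\dots,(\lambda_t,P_t)$ form a *separated family* if

$$P_j\in h(\lambda_i)\iff i\ne j .$$

The largest size of a separated family is denoted by $\sigma$. We write $\sigma(\Pi)$, $\sigma_{\rm cyc}(n)$ and $\sigma_{\rm fr}(n)$ for the three settings above.

In a separated family the templates are distinct, and so are the pictures.

### A. A Criterion for the Number of Examples

The following is a form of the known criterion [13], [16], [10]. We include its short proof.

*The Separation Lemma:* A class can be learned from $\lceil\sigma/(\epsilon\delta)\rceil$ positive examples. If $\sigma\ge3$ and $\epsilon,\delta\le1/4$, more than $\sigma/4$ examples are necessary.

*Proof:* The *closure algorithm* outputs the intersection of all concepts that contain the sample. It accepts only members of the target. Among $M+1$ examples, each one that lies outside the closure of the others is omitted by some concept that contains the others. These examples and concepts form a separated family, so there are at most $\sigma$ of them. By symmetry, the expected error after $M$ examples is at most $\sigma/(M+1)$. Markov's inequality gives the first claim.

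For the second, take a separated family of size $t=\sigma$ and let $M\le t/4$. Choose $i$ uniformly. Let the target be $h(\lambda_i)$, and let $D$ be uniform on the $P_j$ with $j\ne i$. Given the sample, $i$ is uniform among at least $3t/4$ unseen indices. A successful rule rejects $P_i$, and rejects fewer than $1+(t-1)/4$ of the $t$ pictures in all. Hence the probability of success is at most $(t+3)/(3t)\le2/3$. □

For fixed $\epsilon,\delta\le 1/4$, it therefore remains to estimate $\sigma$.

### B. Results on Sums of Sets

For subsets $A,B,T$ of a finite abelian group $\Gamma$, let $r_{A,B}(z)$ be the number of pairs $(a,b)\in A\times B$ with $a+b=z$. Let $e(A,B,T)=\sum_{z\in T}r_{A,B}(z)$. We use three published results.

*1) Kneser's theorem* [17]: If $A,B$ are nonempty and $H=\{x:A+B+x=A+B\}$, then

$$|A+B|\ge|A+H|+|B+H|-|H|.$$

*2) The removal lemma* [5]: For every $\alpha>0$ there is a $\kappa>0$, independent of $\Gamma$, with the following property. If $e(A,B,T)\le\kappa|\Gamma|^2$, then one can delete at most $\alpha|\Gamma|$ elements from each of $A,B,T$ so that $(A+B)\cap T=\emptyset$.

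*3) A planar inequality* [7]: If nonempty finite sets $A,B\subset\mathbb Z^2$ meet exactly $r$ and $s$ rows respectively, then

$$|A+B|\ge\left(\frac{|A|}{r}+\frac{|B|}{s}-1\right)(r+s-1).\tag{1}$$

## III. Sufficient Numbers of Examples

### A. Learnable Cases

If $|\Pi|\le k$ for a constant $k$, each $h(\lambda)$ is a $k$-term DNF formula. It is learnable from positive examples by Valiant's algorithm for $k$-CNF [18], [14].

Some very large groups are also harmless. Let $G$ consist of all maps that permute the rows and then permute the pixels within each row. Let $f_1(P)\ge\dots\ge f_n(P)$ be the numbers of black pixels in the rows of $P$. Then $P\in h(\lambda)$ if and only if $f_k(\lambda)\le f_k(P)$ for all $k$.

In a separated family, each index $i$ has some $k$ with $f_k(\lambda_i)>f_k(P_i)$. Two indices $i\ne j$ cannot share the same $k$, since that would give

$$f_k(\lambda_i)>f_k(P_i)\ge f_k(\lambda_j)>f_k(P_j)\ge f_k(\lambda_i).$$

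Thus $\sigma(G)\le n$. The closure algorithm only has to keep the minimum of each $f_k$, so the class is learnable.

The same argument applies when $G$ contains the alternating group on $\Omega$, with the single feature $|P|$.

### B. A Square-Root Bound

*Theorem 1:* For every nonempty set $\Pi$ of permutations of the $N$ pixels,

$$\log\sigma(\Pi)\le\frac N2+1+\sqrt{2N\log(2|\Pi|)}.$$

*Proof:* We use the sampling argument of Alon and Frankl [1]. Take a separated family of size $t=2^{N/2+\Delta}$. We may assume $\Delta>1$, and $\Delta\le N/2$ because the templates are distinct. Put $\rho=1/(2|\Pi|)$. Some $\pi\in\Pi$ satisfies $\pi\lambda_i\subseteq P_j$ for at least $t(t-1)/|\Pi|\ge\rho t^2$ ordered pairs $(i,j)$.

Choose $k$ indices independently and uniformly, and let $E$ be the union of the corresponding sets $\pi\lambda_i$. By convexity, the expected fraction of the pictures $P_j$ that contain $E$ is at least $\rho^k$.

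If $|E|\ge N/2$, this fraction is at most $2^{N/2}/t=2^{-\Delta}$. A fixed set of fewer than $N/2$ pixels contains at most $2^{N/2}$ of the sets $\pi\lambda_i$, so $|E|<N/2$ has probability at most $2^{N-k\Delta}$. Hence

$$\rho^k\le2^{-\Delta}+2^{N-k\Delta}.$$

Take $k=\lceil N/\Delta\rceil+1$, which is at most $2N/\Delta$. The right side is then at most $2^{1-\Delta}$. It follows that $\Delta(\Delta-1)\le2N\log(1/\rho)$, which gives the bound. □

## IV. Translated Objects

In the cyclic model, put $A=-\lambda$ and let $B=\Omega\setminus P$ be the set of white pixels. The translate $\lambda+u$ contains a white pixel exactly when $u\in A+B$. Therefore

$$P\notin h(\lambda)\iff A+B=\mathbb Z_n^2.\tag{2}$$

We begin with a tool that bounds the size of families of pairs of this kind. For subsets $X,Y,U$ of an abelian group, define

$$\beta(X,Y,U)=\max\big\{\min(|A|,|B|,|T|):\ A\subseteq X,\ B\subseteq Y,\ T\subseteq U,\ (A+B)\cap T=\emptyset\big\}.$$

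*The Counting Lemma:* For every $\eta>0$ there is an $N_0$ such that the following holds. Let $\Gamma$ be an abelian group of order $N\ge N_0$, and let $X,Y,U\subseteq\Gamma$. Suppose that $A_1,\dots,A_t\subseteq X$ and $B_1,\dots,B_t\subseteq Y$ satisfy

$$U\subseteq A_i+B_j\iff i=j.\tag{3}$$

Then $\log t\le\beta(X,Y,U)+\eta N$.

*Proof:* We give each pair a short signature, and then bound the number of pairs that share a signature.

*Step 1: Sampling.* Fix $0<\theta\le1$. We claim that, for large $N$ and any $A,B\subseteq\Gamma$, there are $A'\subseteq A$ and $B'\subseteq B$, each of size at most $2N^{3/4}$, such that the set $Z=\{z:r_{A',B'}(z)\le2\theta\sqrt N\}$ satisfies

$$\{z:r_{A,B}(z)\le\theta N\}\subseteq Z\subseteq\{z:r_{A,B}(z)\le3\theta N\}.\tag{4}$$

Keep each element of $A$, and independently each element of $B$, with probability $N^{-1/4}$. Distinct representations of $z$ use distinct elements of $A$ and distinct elements of $B$. So $r_{A',B'}(z)$ is binomial, with mean $r_{A,B}(z)/\sqrt N\le\sqrt N$. By Chernoff's bound, it differs from its mean by more than $\theta\sqrt N$ with probability at most $2\exp(-\theta^2\sqrt N/3)$. A union bound over $z$, together with Chernoff's bound for $|A'|$ and $|B'|$, proves the claim.

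We call $Z$ a *$\theta$-sketch* of $(A,B)$. Every $z\notin Z$ belongs to $A'+B'$. Since $Z$ is determined by $A'$ and $B'$, only $2^{O(N^{3/4}\log N)}$ sets occur as $\theta$-sketches.

*Step 2: Approximating a pair.* Choose $0<\alpha\le1/8$ with $2\mathrm H(4\alpha)\le\eta/2$, where $\mathrm H$ is the binary entropy function. Let $\kappa$ be given by the removal lemma, and fix $\theta>0$ with $3\theta\le\min(\alpha,\kappa)$. For a pair $(A,B)=(A_i,B_i)$, choose three sets in turn. The estimates follow from (4).

- Let $\tilde T$ be a $\theta^4$-sketch of $(A,B)$, obtained from $A'\subseteq A$ and $B'\subseteq B$. Then $e(A,B,\tilde T)\le3\theta^4N^2$.
- Let $\tilde A$ be a $\theta^2$-sketch of $(\tilde T,-B)$. Each element of $A\setminus\tilde A$ lies in more than $\theta^2N$ of the solutions just counted, so $|A\setminus\tilde A|\le3\theta^2N$. Also $e(\tilde A,B,\tilde T)\le3\theta^2N^2$.
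- Let $\tilde B$ be a $\theta$-sketch of $(\tilde T,-\tilde A)$. In the same way, $|B\setminus\tilde B|\le3\theta N$ and $e(\tilde A,\tilde B,\tilde T)\le3\theta N^2$.

Apply the removal lemma to $(\tilde A,\tilde B,\tilde T)$, making one fixed choice for each such triple. Intersect the three resulting sets with $X,Y,U$ respectively, and call them $A^*,B^*,T^*$. Then

$$(A^*+B^*)\cap T^*=\emptyset.\tag{5}$$

Moreover, $|A\setminus A^*|$ and $|B\setminus B^*|$ are at most $2\alpha N$, and $|(U\cap\tilde T)\setminus T^*|\le\alpha N$. Only $2^{o(N)}$ triples $(A^*,B^*,T^*)$ can arise.

*Step 3: The signature.* By (3), each $z\in(U\cap\tilde T)\setminus T^*$ has a representation $z=a+b$ with $a\in A$ and $b\in B$. Choose one for each such $z$. Let $A^\circ$ be the union of $A'$, of $A\setminus A^*$, and of the chosen elements $a$. Define $B^\circ$ in the same way. For large $N$ both sets have size at most $4\alpha N$, and

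$$A^\circ\subseteq A\subseteq A^\circ\cup A^*,\qquad B^\circ\subseteq B\subseteq B^\circ\cup B^*,\qquad U\setminus T^*\subseteq A^\circ+B^\circ.\tag{6}$$

The last inclusion holds because $A'+B'$ contains everything outside $\tilde T$.

The *signature* of $i$ is $(A^*,B^*,T^*,A^\circ,B^\circ)$. The number of signatures is at most $2^{2\mathrm H(4\alpha)N+o(N)}$, which is at most $2^{\eta N}$ for large $N$.

*Step 4: Pairs with a common signature.* Fix a signature. By (3) the sets $A_i$ are distinct, and by (6) each is determined by $A_i\cap A^*$. So at most $2^{|A^*|}$ indices have this signature. Likewise, at most $2^{|B^*|}$ do.

We show that also at most $2^{|T^*|}$ do. Put

$$S_i=(A_i+B^\circ)\cap T^*.$$

Suppose that $i$ and $j$ have the given signature and that $S_i=S_j$. We check that $U\subseteq A_i+B_j$.

An element of $U\setminus T^*$ lies in $A^\circ+B^\circ\subseteq A_i+B_j$. An element $z\in T^*$ can be written as $a+b$ with $a\in A_j$ and $b\in B_j$. By (5) and (6), either $a\in A^\circ$ or $b\in B^\circ$. In the first case $z\in A_i+B_j$ at once. In the second,

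$$z\in S_j=S_i\subseteq A_i+B^\circ\subseteq A_i+B_j.$$

By (3), $i=j$. The sets $S_i$ are therefore distinct subsets of $T^*$.

Thus a signature is shared by at most $2^{\min(|A^*|,|B^*|,|T^*|)}$ indices. By (5), this is at most $2^{\beta(X,Y,U)}$. □

### A. Cyclic Translations

*Theorem 2:* As $n\to\infty$,

$$\gamma(n)\,n^2-O(n)\ \le\ \log\sigma_{\rm cyc}(n)\ \le\ \gamma(n)\,n^2+o(n^2).$$

For even $n$, the term $o(n^2)$ can be replaced by $O(n\sqrt{\log n})$.

*Proof of the upper bound:* Let $\Gamma=\mathbb Z_n^2$. By (2) and the Counting Lemma, it suffices to prove $\beta(\Gamma,\Gamma,\Gamma)\le\gamma(n)n^2$.

Let $A,B,T$ be nonempty sets with $(A+B)\cap T=\emptyset$. Let $H$ be the stabilizer of $A+B$, and let $q$ be its index. Suppose that $A,B,T$ meet $q_A,q_B,q_T$ cosets of $H$. The set $A+B$ is a union of cosets that avoids $T$, so Kneser's theorem gives

$$q_A+q_B-1+q_T\le q.$$

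The smallest of the three sets therefore has density at most $\lfloor(q+1)/3\rfloor/q$.

This is at most $1/3$ unless $q\equiv2\pmod3$. In that case $q$ has a prime divisor $p'\equiv2\pmod3$. Since $q$ divides $n^2$, the prime $p'$ divides $n$. The density is then at most $1/3+1/(3p')\le\gamma(n)$.

The statement for even $n$ follows from Theorem 1.

*Proof of the lower bound:* Let $d\ge2$ divide $n$, and put $m=\lfloor(d+1)/3\rfloor$. Let $I,J,K$ be the sets of pixels $(x,y)$ for which $x\bmod d$ lies, respectively, in

$$\{0,\dots,m-1\},\qquad\{0,\dots,d-2m\},\qquad\{d-m,\dots,d-1\}.$$

Then $I\subseteq J$, and $I+J=\Gamma\setminus K$. The pixel $c=(d-m,0)$ satisfies $c+I=K$ and $c\notin I$.

Let $R=\mathbb Z_n\times\{0\}$, and define

$$A_0=(I\cap R)\cup(\{0\}\times\mathbb Z_n),\qquad B_0=(J\cap R)\cup(\{d-2m\}\times\mathbb Z_n).$$

These are subsets of $I$ and $J$, and they already satisfy $A_0+B_0=\Gamma\setminus K$. Indeed, if $x\bmod d\le d-2m$, use

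$$(x,y)=(0,y)+(x,0).$$

If $d-2m\le x\bmod d\le d-m-1$, use

$$(x,y)=(x-d+2m,\,0)+(d-2m,\,y).$$

Put $F=I\setminus(A_0\cup B_0)$, so that $|F|\ge mn^2/d-3n$. For $S\subseteq F$, let

$$A_S=A_0\cup S\cup\{c\},\qquad B_S=B_0\cup(F\setminus S)\cup\{c\}.$$

Every sum $A_S+B_{S'}$ contains $\Gamma\setminus K$. An element of this sum can lie in $K$ only if one summand is $c$ and the other belongs to $I$. Hence

$$(A_S+B_{S'})\cap K=c+\big(I\setminus(S'\setminus S)\big),$$

and $A_S+B_{S'}=\Gamma$ if and only if $S'\subseteq S$.

By (2), the sets $S$ of size $\lfloor|F|/2\rfloor$ give a separated family. Its size is at least $2^{|F|}/(|F|+1)$.

If the prime $p$ in the definition of $\gamma(n)$ exists, take $d=p$, so that $m/d=\gamma(n)$. Otherwise take $d=n$, so that $m/d\ge1/3-1/(3n)$. □

*Example:* For $d=2$, the object lies in the even columns except for one marker pixel. The white pixels also lie in the even columns, except for one marker. A translation by an even number of columns always puts some pixel of the object on a white pixel. Each translation by an odd number of columns uses the two markers to compare one bit of the object with one bit of the picture. The object is absent only if all of these comparisons, about $n^2/2$ in number, go against it.

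### B. Translations Inside a Frame

*Theorem 3:* As $n\to\infty$,

$$\frac{n^2}{6}-O(n)\ \le\ \log\sigma_{\rm fr}(n)\ \le\ \frac{n^2}{5}+o(n^2).$$

*Proof:* Translating a template does not change its concept, and the empty template belongs to no separated family. So we may assume that each template has a bounding box of the form

$$Q=\{0,\dots,n-k\}\times\{0,\dots,n-l\},\qquad 1\le k,l\le n.$$

The translations that keep such a template in the frame form the set

$$U=\{0,\dots,k-1\}\times\{0,\dots,l-1\}.$$

For the upper bound, split a separated family into at most $n^2$ subfamilies according to $(k,l)$, and consider one of them. We have $Q+U\subseteq\Omega$. Thus, for $a\in Q$, $u\in U$ and $w\in\Omega$, the congruence $a+u\equiv w\pmod n$ is an equality. The Counting Lemma therefore applies in $\mathbb Z_n^2$, with $X=-Q$ and $Y=\Omega$.

To bound $\beta$, suppose that $\lambda\subseteq Q$, $T\subseteq U$ and $B\subseteq\Omega$ each have at least $M\ge1$ elements, and that $(\lambda+T)\cap B=\emptyset$. Let $\lambda$ and $T$ meet $r$ and $s$ rows. Both $|\lambda|/r+|T|/s$ and $r+s$ are at most $2n$, and their product is at least $4M$. By (1), $|\lambda+T|\ge4M-4n$. Since $\lambda+T$ and $B$ are disjoint subsets of $\Omega$, we obtain $5M\le n^2+4n$.

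For the lower bound, take

$$k=\lfloor(n+1)/3\rfloor,\quad l=\lfloor(n+1)/2\rfloor,\quad w=(k-1,l-1),\quad c=(n-k,n-l).$$

Then $w-U=U\subseteq Q$. The sets $U+U$ and $c+U$ are disjoint, because $2k-2<n-k$.

For $S\subseteq U$ with $w\in S$, let $\lambda_S=(w-S)\cup\{c\}$. This template has bounding box $Q$. Let $P_S$ be the picture whose white pixels are $w$ and $c+(U\setminus S)$.

For $u\in U$, the set $(w-S)+u$ lies in $U+U$. The only white pixel of $P_{S'}$ in $U+U$ is $w$, and it is hit exactly when $u\in S$. The pixel $c+u$ is white in $P_{S'}$ exactly when $u\notin S'$. Hence $P_{S'}\notin h(\lambda_S)$ if and only if $S'\subseteq S$.

The sets $S\ni w$ of one suitable size give a separated family with at least $2^{kl-1}/(kl)$ members. Finally, $kl\ge(n^2-n)/6$. □

## V. Other Groups of Motions

The learnable groups of Section III are either bounded or extremely large. The next lemma shows that a group of moderate order with large orbits always requires many examples.

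*The Orbit Lemma:* Let $G$ be a group of permutations of the $N$ pixels, and let $m,b\ge2$ be integers. Suppose that at least $N/4$ pixels lie in orbits of size at least $m^2$, and that

$$100\,m^4b\,(\ln|G|+m\ln b)\le N.\tag{7}$$

Then $\sigma(G)\ge b^m$.

*Proof:* Choose $g_1,\dots,g_m\in G$ independently and uniformly. If the orbit of $x$ has size at least $m^2$, then $g_1x,\dots,g_mx$ are distinct with probability at least $1/2$. Fix a choice for which this happens for at least $N/8$ pixels.

For each such $x$, at most $m(m-1)$ other pixels $x'$ satisfy an equation $g_sx=g_rx'$. A greedy selection therefore gives a set $V$, with $|V|\ge N/(8m^2)$, such that $g_1V,\dots,g_mV$ are pairwise disjoint.

We form disjoint blocks $X_{s,i}\subseteq V$, for $1\le s\le m$ and $1\le i\le b$. Each pixel of $V$ independently enters each given block with probability $1/(2mb)$, and remains unused with probability $1/2$. Let $Z$ be the union of the blocks. For $y\in\{1,\dots,b\}^m$, put

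$$\lambda_y=\bigcup_sX_{s,y_s},\qquad P_y=\bigcup_sg_s\,(Z\setminus X_{s,y_s}).$$

If $y'_s\ne y_s$ for some $s$, then $g_s\lambda_{y'}\subseteq P_y$. It remains to choose the blocks so that $g\lambda_y\not\subseteq P_y$ for all $g$ and $y$.

Fix $g$ and $y$. For each $x\in V$, define an event $E_x$ as follows.

- If $gx$ lies in none of the sets $g_sV$, let $E_x$ be the event $x\in X_{1,y_1}$.
- If $gx=g_sx$, let $E_x$ be the event $x\in X_{s,y_s}$.
- If $gx=g_sx'$ with $x'\in V\setminus\{x\}$, let $E_x$ be the event that $x\in X_{s,y_s}$ and $x'$ is unused.

In each case $E_x$ has probability at least $1/(4mb)$, and it implies that $x\in\lambda_y$ and $gx\notin P_y$.

Each event depends on at most two pixels. Each pixel affects at most $m+1$ events, because it can play the role of $x'$ at most once for each $s$. Hence there are at least $|V|/(2m+1)\ge N/(24m^3)$ events that depend on pairwise disjoint sets of pixels. These events are independent, so

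$$\Pr[g\lambda_y\subseteq P_y]\le\exp\left(-\frac{N}{96\,m^4b}\right).$$

By (7), a union bound over the $|G|\,b^m$ pairs $(g,y)$ completes the proof. □

### A. Affine Groups

An affine map of $\mathbb Z_n^2$ has the form $x\mapsto Lx+u$ with $L$ invertible modulo $n$. These maps include translations, reflections in the axes, quarter turns, shears, and dilations by factors prime to $n$.

*Theorem 4:* For each $n$, let $G_n$ be a group of affine maps of $\mathbb Z_n^2$. Then $C(G_n)$ is learnable from positive examples if and only if the orders $|G_n|$ are bounded.

*Proof:* The bounded case was given in Section III-A. For the converse, fix $m\ge2$. We first show that $|G_n|>m^{12}$ implies the orbit condition of the lemma.

Suppose not. Then the set $S$ of pixels with orbits smaller than $m^2$ has more than $3N/4$ elements. Every maximal subgroup of $\mathbb Z_n^2$ has prime index $p$. The subgroups of index $p$ have at most $p(p+1)$ cosets in all, and each coset contains less than a fraction $4/(3p)$ of $S$. So six independent random elements of $S$ lie in one coset of a proper subgroup with probability at most

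$$\sum_{p}p(p+1)\left(\frac4{3p}\right)^6\le\left(\frac43\right)^6\big(\zeta(4)+\zeta(5)-2\big)<1.$$

Choose six elements for which this does not happen. The fixed points of an affine map other than the identity form either the empty set or a coset of a proper subgroup. An element of $G_n$ is therefore determined by the images of the six pixels. This gives $|G_n|\le m^{12}$, a contradiction.

Since $|G_n|\le n^6$, condition (7) holds with $b=n$ for all large $n$. If the orders are unbounded, then for every $m$ there are infinitely many $n$ with $\sigma(G_n)\ge n^m$. The Separation Lemma now excludes a polynomial number of examples. □

### B. Primitive Groups

A transitive group is *primitive* if it preserves no nontrivial partition of the pixels.

*Theorem 5:* If $N$ is large, every primitive group $G$ on $N$ pixels that does not contain the alternating group satisfies

$$\sigma(G)\ge2^{\lfloor N^{1/9}\rfloor}.$$

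Consequently, for primitive groups $G_n$, the class $C(G_n)$ is learnable from positive examples if and only if $G_n$ contains the alternating group for all but finitely many $n$.

*Proof:* Maróti [11] proved that a primitive group of degree $N$ not containing the alternating group has order less than $50N^{\sqrt N}$. Take $b=2$ and $m=\lfloor N^{1/9}\rfloor$. The orbit condition holds by transitivity. The left side of (7) is $O(N^{17/18}\log N)$, so the Orbit Lemma applies. The learnable case was given in Section III-A. □

Primitivity cannot be weakened to transitivity, as the row group of Section III-A shows.

## VI. Concluding Remarks

Removing the prescribed position of a single object raises the number of positive examples from polynomial to a fixed power of the number of all pictures. In the cyclic model we have determined this power. It is decided by three sets that compete for room: the undetermined pixels of the object, the undetermined white pixels of the picture, and the translations that these pixels do not rule out. The smallest of the three limits the number of examples that can be forced, and Kneser's theorem limits how large all three can be together.

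We have not determined the exponent in the framed model, where the bounds $1/6$ and $1/5$ remain apart. For odd $n$, the error term in Theorem 2 comes from the removal lemma and decreases very slowly. Finally, our objects are arbitrary sets of pixels, as in [15], and the lower bounds use objects that need not be connected. The exponent for connected objects remains open.
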